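# GLOBAL STABILITY OF A PI-REGULATED TRAFFIC BOTTLENECK WITH UNCERTAIN DELAYS, CAPACITY DROP AND SPILLBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the saturated PI-regulator on a discrete-time model of a single traffic bottleneck, fed through a bounded, arbitrarily time-varying delay and a chain of cells of higher capacity. The outflow function of the bottleneck is unknown and time-invariant. It is concave up to its maximum and non-increasing, with arbitrary finite steepness, beyond it. The set-point lies below the critical storage, or at it if the maximum is smooth. We give explicit gains, depending only on a bound $T$ on the free-flow propagation time, which yield global exponential Input-to-State Stability whenever some admissible control can clear a full jam. Among the gains with $0<k_1+k_2\le 1/(4T)$, those that work for all such systems are exactly those with $0<4k_2\le (k_1+k_2)^2$. The order $1/T$ cannot be improved.

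## 1. Introduction

Ramp metering and urban gating are commonly performed by a saturated I- or PI-regulator that measures the storage of one bottleneck [10,11,15]. Four features make a global analysis of this loop difficult:

- The preferred set-point is at or near the maximum of the outflow function, where the open-loop system has little or no stability margin.
- Beyond the maximum the outflow drops, possibly very steeply, so a small overshoot can start a new jam.
- The metered flow reaches the bottleneck after an uncertain, varying delay.
- A jam spills back into the approach road, and the stored vehicles keep arriving after the meter has been turned down.

Karafyllis and Papageorgiou [9] studied this loop for one reservoir without delay. They obtained sector-type sufficient conditions for Input-to-State Stability (ISS, see [5]) and a much weaker necessary condition, and they named uncertain input delays and composite systems as further problems. Distant bottlenecks and delays are treated by linear analysis in [10,15], and single-link models with capacity drop are studied in [2,6]. Global stabilizers for multi-cell freeways are constructed in [7,8]; they measure every cell and either know or identify model parameters. Local convergence of admission control in urban networks is proved in [12] for gains that dominate the Lipschitz constants of the outflow functions. Outside traffic control, exact PI and PID gain regions are known for delay-free, unsaturated plants with derivative bounds [16,17], while low-gain integral control, as in [13], assumes a stable plant. None of these results gives global stability in the presence of all four features.

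We consider $n\ge1$ cells with storages $x_i\in[0,a_i]$:

$$\begin{aligned}
&x_i^+=x_i+p_i-p_{i+1}\quad(i=1,\dots,n),\\
&p_1=\min(d_0,g_1(x_1)),\qquad p_i=\min(f_{i-1}(x_{i-1}),g_i(x_i))\quad(i=2,\dots,n),\qquad p_{n+1}=f_n(x_n),
\end{aligned}\tag{1.1}$$

$$d_0(t)=v(t)+\sum_{j=0}^{\tau}\alpha_j(t)u(t-j).\tag{1.2}$$

The demand functions $f_i$ and supply functions $g_i$ are Lipschitz, with $0\le f_i(y)\le y$ and $0\le g_i(y)\le a_i-y$. The control $u$ takes values in $[b_{\min},b_{\max}]\subset\Re_+$, and $v\in\Re_+$ is the uncontrolled inflow. The weights $\alpha(t)$ form an arbitrary, unmeasured sequence of probability vectors, so every time-varying delay not exceeding $\tau$ is included.

Cell $n$ is the bottleneck, and we write $x,a,f,g,p$ for $x_n,a_n,f_n,g_n,p_n$. For $n=1$, $\tau=0$ and $g(y)=a-y$, system (1.1) is the model of [9] with a time-invariant outflow function. We assume the following.

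**(H1)** *There exists $c\in(0,a)$ such that $f$ is concave and non-decreasing on $[0,c]$ and non-increasing on $[c,a]$. The function $g$ is non-increasing, with Lipschitz constant at most 1. The set-point $x^*\in(0,c]$ satisfies $f(x^*)=u^*+v^*<x^*$ for some $u^*\in(b_{\min},b_{\max})$ and $v^*\in\Re_+$. If $x^*=c$, the right derivative of $f$ at $c$ is zero.*

**(H2)** *There exist $Q$ with $\max(b_{\max}+v^*,f(c))<Q\le g(c)$ and, for each $i<n$, constants $c_i\in(0,a_i)$ and $s_i\in(0,1]$, such that $f_i(c_i)=Q$ and*

$$s_i(z-y)\le f_i(z)-f_i(y)\le z-y,\qquad g_i(y)\ge Q,\qquad\text{for }0\le y\le z\le c_i,\tag{1.3}$$

$$f_i(y)\ge Q,\qquad y-f_i(y)+\min(Q,g_i(y))\ge c_i,\qquad\text{for }c_i\le y\le a_i.\tag{1.4}$$

*If $n>1$, then $f_{n-1}\le g(c)$.*

Assumption (H2) says that cell $n$ is the only bottleneck and accepts all demand while it is uncongested. For the model of [9] with $x^*=c$, it reduces to inequality (3.1) of that paper. Conditions (1.3), (1.4) hold for a cell of the cell transmission model [1] whose fundamental diagram is unimodal, has Lipschitz constant at most 1, and rises with slope at least $s_i$ up to the flow $Q$.

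The regulator measures only $x$:

$$u(t)=P\big(u(t-1)-k_1(x(t)-x(t-1))-k_2(x(t)-x^*)\big),\qquad P(y)=\max(b_{\min},\min(y,b_{\max})).\tag{1.5}$$

The closed-loop state $\xi(t)=(x_1(t),\dots,x_n(t),u(t),\dots,u(t-\tau))$ evolves in the compact set $S=\prod_i[0,a_i]\times[b_{\min},b_{\max}]^{\tau+1}$. For $v\equiv v^*$ there is an equilibrium point $\xi^*$ with $x=x^*$, $u=u^*$ and $f_i(x_i)=u^*+v^*$. Our assumption on the gains is the following.

**(H3)** *With $\sigma=k_1+k_2$, we have $0<4k_2\le\sigma^2$. Moreover, for some $\lambda\in(0,1)$ smaller than every $s_i$,*

$$0<\sigma\le\lambda(1-\lambda)^\tau\prod_{i<n}\left(1-\frac{\lambda}{s_i}\right).\tag{1.6}$$

Assumption (H3) does not involve $f$. For $n=1$ and $\tau\ge1$, condition (1.6) amounts to $0<\sigma\le\tau^\tau/(\tau+1)^{\tau+1}$. In general, let $T\ge1$ be an upper bound on the free-flow propagation time $\tau+\sum_{i<n}1/s_i$. Taking $\lambda=1/(2T)$ shows that (H3) holds whenever

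$$0<\sigma\le\frac1{4T},\qquad 0<k_2\le\frac{\sigma^2}{4}.\tag{1.7}$$

Under (H1) and (H2), we answer three questions.

1) *When does the regulator give global ISS, for all delay sequences?* Under (H3), it does so if and only if

$$f(y)>\min(b_{\min}+v^*,g(y))\quad\text{for all }y\in[x^*,a].\tag{1.8}$$

For the model of [9], this is the necessary condition (3.43) found there.

2) *Can another controller stabilize more of these systems?* No. If (1.8) fails, no admissible control sequence clears a full jam.

3) *Is a stable linearization enough?* No. Every pair of gains for which the delay-free linearization at a flat maximum is stable but oscillatory produces recurrent breakdown in some reservoir that satisfies (1.8).

Section 2 establishes the basic estimates and local stability. Section 3 treats spillback and answers the three questions. Two examples are given in Section 4, and Section 5 discusses the scope of the results.

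**Notation.** $\Re_+=[0,+\infty)$ and $[y]_+=\max(y,0)$. For a sequence $y$, we write $y^+(t)=y(t+1)$. A relation between sequences, written without the time argument, holds at every time at which its terms are defined, unless a particular time has been specified.

## 2. Local Results

The linearization of the closed-loop system is a switched system, because the delay varies. Local stability therefore already needs more than an eigenvalue test.

**Proposition 2.1:** *Suppose that (H1), (H2), (H3) hold and $v\equiv v^*$. Then $\xi^*$ is locally exponentially stable, uniformly in the sequence $\alpha$.*

The next proposition shows that gains of order $1/\tau$ are unavoidable, and that set-points with $f'(x^*)<0$ cannot be stabilized by (1.5) for long delays.

**Proposition 2.2:** *Let $n=1$, $v\equiv v^*$ and $\alpha_\tau\equiv1$. Consider any set-point, not necessarily satisfying (H1), with $f(x^*)=u^*+v^*<g(x^*)$ and $u^*\in(b_{\min},b_{\max})$. Suppose that $f$ is $C^1$ near $x^*$, with $f'(x^*)=-\mu\le0$. If $\xi^*$ is locally exponentially stable, then $k_2>0$, $\sigma>\mu$ and $\mu\tau<1$. If in addition $\mu=0$, then $\sigma<4/(\tau+1)$.*

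The proof of Proposition 2.1 rests on five facts, which are also used in Section 3. They assume (H3), and we set

$$\rho=1-\lambda,\qquad\kappa=\frac\sigma2,\qquad G=\rho^{-\tau}\prod_{i<n}\frac{s_i}{s_i-\lambda}\ge1.$$

Then

$$\sigma G\le\lambda<1,\qquad0<k_2\le\kappa^2,\qquad\kappa\le k_1\le\sigma.\tag{2.1}$$

In these facts, sequences are bounded and defined for all integers $t\le0$. Given probability vectors $\alpha(t)$ and numbers $\theta_i(t)\in[s_i,1]$, associate with a sequence $y$ the unique bounded solution of

$$\ell_0(t)=\sum_{j=0}^\tau\alpha_j(t)y(t-j),\qquad\ell_i^+=\theta_i\ell_{i-1}+(1-\theta_i)\ell_i\quad(1\le i<n).\tag{2.2}$$

We put $Ay=\ell_{n-1}$ and call $A$ a *transport operator*. The value $Ay(t)$ is a convex combination of the values $y(s)$, $s\le t$, with weights independent of $y$. We will use the following comparison principle, which follows by taking suprema:

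$$\text{if }E\text{ is bounded above and }E^+\le(1-\theta_i)E,\text{ then }E\le0.\tag{2.3}$$

**FACT I:** *If $K\ge0$ and $y(t-j)\le K\rho^{-j}$ for all $j\ge0$, then $Ay(t)\le GK$.*

**Proof of Fact I:** Let $G_0=\rho^{-\tau}$ and $G_i=G_{i-1}s_i/(s_i-\lambda)$. Then $\theta G_{i-1}+(1-\theta)G_i\le\rho G_i$ for $\theta\in[s_i,1]$, with equality at $\theta=s_i$. We claim that $\ell_i(s)\le G_iK\rho^{s-t}$ for $s\le t$. This is clear for $i=0$. It passes from $i-1$ to $i$ by (2.3), applied to $E(s)=\ell_i(s)-G_iK\rho^{s-t}$. ◁

The next fact is a variant of the classical non-oscillation estimates for delay difference inequalities (see [4]), where the constant $\tau^\tau/(\tau+1)^{\tau+1}$ also appears.

**FACT II:** *Let $\beta,\gamma,B\ge0$ with $\beta+\gamma G\le\lambda$. If $y\ge0$ and $y^+\ge(1-\beta)y-\gamma Ay+B$, then $Ay\le Gy$ and $y^+\ge\rho y+B$.*

**Proof of Fact II:** Let $M=\lambda^{-1}\sup[\rho y-y^+]_+$. Then $y^++M\ge\rho(y+M)$, so Fact I gives $Ay\le G(y+M)-M$. Hence $y^+\ge\rho y-\gamma(G-1)M+B$, and therefore $\lambda M\le\gamma(G-1)M$. Since $\gamma(G-1)<\lambda$, we get $M=0$. ◁

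A *record* consists of a transport operator $A$ and sequences $x\in[0,a]$, $u\in[b_{\min},b_{\max}]$ and $p$ such that

$$x^+=x+q,\qquad q:=p-f(x),\qquad u^+=P\big(u-\sigma q-k_2(x-x^*)\big).\tag{2.4}$$

The last equation is (1.5). Facts III, IV and V use only the following properties of the continuous function $f$: it is concave and non-decreasing on $[0,c]$, where $x^*\le c\le a$; $0\le f(y)\le y$; and $f(x^*)=u^*+v^*<x^*$.

Fact III says that the commanded inflow exceeds an upper bound on the outflow by at most $\kappa$ times the free storage. The slope of $f$ plays no role in it.

**FACT III:** *Let $X\ge x^*$, $L>b_{\min}+v^*$ and $\varepsilon_0>0$. Consider a record with $f(x)\le L$ such that, at each time,*

$$\text{(i) }\ p\ge v^*+Au\qquad\text{or}\qquad\text{(ii) }\ q\ge0\text{ and }x\ge X+\varepsilon_0.\tag{2.5}$$

*Define $m=[X-x]_+$, $w=u+v^*-L$, $N=\kappa m-w$ and $r=k_2(\max(x,X)-x^*)$. Then*

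$$N^+\ge\min(L-b_{\min}-v^*,\,r)\ge0,\qquad w^+\le\kappa m,\tag{2.6}$$

$$q\ge L-f(x)+\kappa m-GN\quad\text{whenever }x\le X.\tag{2.7}$$

**Proof of Fact III:** Put $\eta=\kappa m-q$. If $u^+=b_{\min}$, then $w^+<0$ and $N^+\ge L-b_{\min}-v^*$. If $u^+>b_{\min}$, then (2.4) and (2.1) give

$$w^+-w\le-\sigma q+\kappa^2m-r\le\sigma\eta.\tag{2.8}$$

In the latter case, using $m^+\ge m-q$ when $m>0$ and $m^+\ge0$ when $m=0$, we also get

$$N^+\ge N-\beta\eta+r,\qquad\text{with }\beta=\kappa\text{ if }m>0\text{ and }\beta=\sigma\text{ if }m=0.\tag{2.9}$$

Let $M\ge0$ be the least constant such that $\tilde N=N+M$ satisfies $\sigma[\eta]_+\le\lambda\tilde N$ at all times. In particular, $\tilde N\ge0$. Whenever $u^+>b_{\min}$, we have

$$w^+-w\le\lambda\tilde N,\qquad\tilde N^+\ge\rho\tilde N+r.\tag{2.10}$$

We show by induction on $j\ge0$ that, for all $t$,

$$w(t)-w(t-j)\le(\rho^{-j}-1)\tilde N(t).$$

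This is obvious if $j=0$ or $u(t)=b_{\min}$. Otherwise, (2.10) and the induction hypothesis bound the left side by $(\lambda+\rho^{1-j}-1)\tilde N(t-1)\le(\rho^{-j}-1)\tilde N(t)$.

Fact I, applied to the sequence $s\mapsto w(t)+\tilde N(t)-w(s)$, now yields $Aw\ge\kappa m+M-G\tilde N$. Hence, at times when (i) holds,

$$\eta\le G\tilde N-M-(L-f(x)).\tag{2.11}$$

At times when (ii) holds, $\eta\le0$ and $r\ge k_2\varepsilon_0$.

Suppose that $M>0$. If $u^+>b_{\min}$, then (2.9) gives $\tilde N^+\ge\kappa M$ in case (i) and $\tilde N^+\ge k_2\varepsilon_0$ in case (ii). Thus, at all times,

$$\tilde N\ge\delta:=\min(L-b_{\min}-v^*,\ \kappa M,\ k_2\varepsilon_0)>0.$$

Consequently,

$$\sigma[\eta]_+\le\max(0,\lambda\tilde N-\sigma M)\le\lambda\tilde N-\min(\lambda\delta,\sigma M),$$

which contradicts the minimality of $M$. So $M=0$, and (2.6), (2.7) follow from (2.10), (2.11). ◁

The next fact excludes overshoot.

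**FACT IV:** *Suppose that the hypotheses of Fact III hold with $X\le c$ and $L=f(X)$, and that $p\le L+A[w]_+$ whenever $x\le X$. Then $x(t)\le X$ implies $x(t+1)\le X$, and $x(t)<X$ implies $x(t+1)<X$.*

**Proof of Fact IV:** Let $\phi(z)=f(X)-f(X-z)$ for $z\in[0,X]$. This function is convex, $\phi(0)=0$, and $z-\phi(z)$ is non-decreasing. Concavity of $f$ also gives $\phi(z)\le zf(X)/X\le zf(x^*)/x^*<z$ for $z>0$. Whenever $x\le X$, we have

$$X-x^+\ge m-\phi(m)-A[w]_+.\tag{2.12}$$

This proves the claim if $W:=\sup w\le0$. Suppose that $W>0$, and note that $W/\kappa\le X$ by (2.6). We first show that

$$\phi(z)\le\kappa Gz\quad\text{for }0\le z\le W/\kappa.\tag{2.13}$$

Let $0<\varepsilon<W$ and consider a time at which $w^+>W-\varepsilon$. At that time $u^+>b_{\min}$, and $\kappa m>W-\varepsilon$ by (2.6). The increment $D=w^+-w$ satisfies $D>-\varepsilon$ and $N\le\kappa m+D$. By (2.7) and (2.8),

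$$\begin{aligned}\sigma\phi(m)&\le\sigma q-2\kappa^2m+\sigma GN\\&\le\sigma G\kappa m-\kappa^2m-(1-\sigma G)D\\&\le\sigma G\kappa m-\kappa(W-\varepsilon)+\varepsilon.\end{aligned}$$

For small $\varepsilon$, this gives $\phi(m)\le\kappa Gm$ at a point $m>(W-\varepsilon)/\kappa$. Convexity and continuity of $\phi$ yield (2.13).

Now put $y=\min(m,W/\kappa)$. Since $N\ge0$, we have $[w]_+\le\kappa y$. By (2.12) and (2.13), whenever $x\le X$,

$$X-x^+\ge R:=(1-\kappa G)y-\kappa Ay.$$

Since $R\le W/\kappa$, it follows that $y^+\ge R$. This inequality also holds when $x>X$, because then $R\le0$. Fact II, with $\beta=\kappa G$, $\gamma=\kappa$ and $B=0$, gives $Ay\le Gy$, so $R\ge\rho y$. Thus $X-x^+\ge\rho y$ whenever $x\le X$, which proves both implications. ◁

**FACT V:** *If a record satisfies $x\le c$ and $p=v^*+Au$ at all times, then $x\equiv x^*$ and $u\equiv u^*$.*

**Proof of Fact V:** Suppose first that $X:=\sup x>x^*$. The sequences $x,u,\alpha,\theta_i$, and the sequences $\ell_i$ generated by $u$, take values in compact sets. After passing to a pointwise limit of time shifts, we may therefore assume that $x(0)=X$. Fact IV then gives $x\equiv X$. By (2.4), this forces $u\equiv b_{\min}$, so $q=b_{\min}+v^*-f(X)<0$, a contradiction. Hence $x\le x^*$.

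Apply Fact III with $X=x^*$ and $L=f(x^*)$, so that $m=x^*-x$ and $w=u-u^*$. Let $\zeta=w-k_1m$. By (2.1), $\zeta\le-N\le0$. By (2.4),

$$\zeta^+\ge\zeta+k_2m^+\quad\text{whenever }u^+<b_{\max}.\tag{2.14}$$

CASE 1: $u=b_{\max}$ at arbitrarily early times.

Let $B=b_{\max}-u^*>0$ and $y=\sup m-m$. The inequality $\zeta\ge B-k_1\sup m$ holds when $u=b_{\max}$, and hence always, by (2.14). It reads $w\ge B-k_1y$. Since $q\ge Aw$, we obtain $y^+\ge y-k_1Ay+B$. Fact II gives $y\ge B$, which contradicts $\inf y=0$.

CASE 2: $u(t)<b_{\max}$ for all $t\le t_0$.

By (2.14), $\zeta(t)$ has a limit $\zeta_0$ and $m(t)\to0$ as $t\to-\infty$. Therefore $q=Aw+f(x^*)-f(x)$ tends both to $\zeta_0$ and to 0, so $\zeta_0=0$. Since $\zeta\le0$, inequality (2.14) gives $\zeta=m=w=0$ for $t\le t_0$. Equations (2.4) extend this to later times. ◁

We can now prove the two propositions.

**Proof of Proposition 2.1:** We claim that there exist an integer $J\ge1$ and $\varepsilon>0$ such that

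$$|\xi(t)-\xi^*|\le\tfrac12\max_{t-J\le s\le t}|\xi(s)-\xi^*|$$

whenever this maximum is at most $\varepsilon$. The claim suffices. Indeed, if $\Lambda\ge1$ is a Lipschitz constant of the closed-loop map and $|\xi(0)-\xi^*|\le\varepsilon\Lambda^{-J}$, induction then gives $|\xi(t)-\xi^*|\le\Lambda^{J-1}2^{-\lfloor t/J\rfloor}|\xi(0)-\xi^*|$.

If the claim fails, then for each $k$ there is a solution on $-k\le t\le0$ with $R_k:=\max|\xi(t)-\xi^*|\le1/k$ and $|\xi(0)-\xi^*|>R_k/2$. Near $\xi^*$, no supply constraint or saturation is active. By (1.3), the flows $d_i=f_i(x_i)$, $1\le i<n$, then satisfy $d_i^+=\theta_id_{i-1}+(1-\theta_i)d_i$ with $\theta_i\in[s_i,1]$.

Divide all deviations from equilibrium by $R_k$, and pass to a subsequence along which they converge pointwise, together with $\alpha$ and $\theta_i$. The limits $\hat x_i,\hat d_i,\hat u$ are bounded on $t\le0$ and not all zero. The $\hat d_i$ solve (2.2) with $y=\hat u$, we have $s_i|\hat x_i|\le|\hat d_i|$ for $1\le i<n$, and

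$$\hat x^+=\hat x+A\hat u-F(\hat x),\qquad\hat u^+=\hat u-\sigma(\hat x^+-\hat x)-k_2\hat x.$$

Here $F(e)=\min(f'_-(x^*)e,\,f'_+(x^*)e)$, where the one-sided derivatives exist and satisfy $f'_-(x^*)\ge f'_+(x^*)\ge0$ by (H1).

The function $\tilde f(y)=\min(y,f(x^*)+F(y-x^*))$ has the properties required in Fact V, with $c=a$. For small $\delta>0$, the sequences $x^*+\delta\hat x$ and $u^*+\delta\hat u$ form a record for $\tilde f$ to which Fact V applies. Thus $\hat x\equiv\hat u\equiv0$, and all the other limits vanish as well. This is a contradiction. ◁

**Proof of Proposition 2.2:** The characteristic polynomial of the linearization is

$$\chi(z)=z^\tau(z-1)(z-1-\mu)+\sigma(z-1)+k_2,\tag{2.15}$$

and its roots must lie in the open unit disc. The monic polynomial

$$\chi(1+y)=k_2+(\sigma-\mu)y+(1-\mu\tau)y^2+\cdots$$

then has all its roots in the open left half-plane, so its coefficients are positive. By the Gauss–Lucas theorem, the $\tau+1$ roots $z_j$ of $\chi'$ also lie in the open unit disc, so $\operatorname{Re}(1-z_j)^{-1}>1/2$. For $\mu=0$ this gives

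$$\frac2\sigma=\frac{\chi''(1)}{\chi'(1)}=\sum_j\frac1{1-z_j}>\frac{\tau+1}2.\qquad◁$$

## 3. Global Results

Away from equilibrium, the approach road stores queues and no longer acts as a transport operator. We show that the hypotheses of Facts III and IV hold nevertheless, because in the long run every queue is attached to the bottleneck.

In the next two lemmas, (H1) and (H2) hold, $v\equiv v^*$, and $u$ is any sequence in $[b_{\min},b_{\max}]$. Thus $d_0<Q$. For $1\le i<n$, put $d_i=\min(Q,f_i(x_i))$. We call such a cell *full* if $x_i\ge c_i$, or equivalently $d_i=Q$. We call it *blocked* if $p_{i+1}<f_i(x_i)$.

**Lemma 3.1:** *For each $1\le i<n$ and each time, there exists $\theta_i\in[s_i,1]$ such that*

$$d_i^+\ge\theta_id_{i-1}+(1-\theta_i)d_i,\tag{3.1}$$

*with equality if cell $i$ is neither full nor blocked. If $i<n-1$ and cell $i$ is blocked but not full at time $t$, then cell $i+1$ is full at times $t$ and $t+1$.*

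**Proof:** Let $z=\min(x_i,c_i)-d_i+d_{i-1}$. By (1.3), $z\in[0,c_i]$, and $f_i(z)$ equals the right side of (3.1) for some $\theta_i\in[s_i,1]$. Since

$$p_i\ge\min(d_{i-1},g_i(x_i))\ge\min(Q,g_i(x_i))-Q+d_{i-1},$$

conditions (1.3) and (1.4) give $x_i^+\ge z$. The function $\min(Q,f_i)$ is non-decreasing, so (3.1) follows.

Suppose that cell $i$ is neither full nor blocked. If $d_{i-1}<Q$, then $x_i^+=z$ and equality holds. If $d_{i-1}=Q$, then $d_i^+\le d_{i-1}$, and equality is obtained by increasing $\theta_i$.

Finally, if cell $i<n-1$ is blocked but not full, then $p_{i+1}=g_{i+1}(x_{i+1})<Q$. Cell $i+1$ is full by (1.3) and remains full by (1.4). ◁

The next lemma controls the spatial pattern of congestion. Its proof is in the spirit of sign-change arguments for tridiagonal systems [14]; see [3] for congestion patterns at equilibrium in the cell transmission model.

**Lemma 3.2:** *Consider a solution of (1.1), (1.2) defined for all $t\le0$ and satisfying $g(x)\ge f(x)$ at all times. Let $A$ be the transport operator formed from its weights $\alpha$ and the numbers $\theta_i$ of Lemma 3.1. Then:*

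*(a) Condition (2.5) holds with $X=c$ and $\varepsilon_0=Q-b_{\max}-v^*$.*

*(b) $p\le f(c)+A[u+v^*-f(c)]_+$ whenever $x\le c$.*

*(c) If $x\le c$ at all times, then $p=v^*+Au$.*

*(d) Let $n\ge2$ and $L<Q$. If $x>c$ and $u+v^*\le L$ at all times, then $d_{n-2}(t)>L$ implies $d_{n-1}(t)>L$.*

**Proof:** By (3.1) and (2.3), $d_{n-1}\ge v^*+Au$. Therefore, if $p<v^*+Au$, then $p=g(x)<g(c)-\varepsilon_0$. This gives $q\ge0$ and, by (H1), $x\ge c+\varepsilon_0$. So (a) holds. For $n=1$, statements (b) and (c) are immediate, so let $n\ge2$.

For (b) and (c) take $L=f(c)$, and for (d) take the given $L$. Call cell $i<n$ *high* if $d_i>L$, and call cell $n$ *high* if $x>c$. Call cell $i$ *queued* if all the cells $i,\dots,n$ are high, and *detached* if it is high but not queued. We make two observations.

**(O1)** *If cell $i<n$ is queued at time $t$, then cells $i+1,\dots,n$ are high at time $t+1$. In particular, cell $i$ is not detached at time $t+1$.*

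For the cells before $n$, this follows from (3.1). For cell $n$, it is trivial in case (d). When $L=f(c)$, it follows from $p\ge\min(f(c),g(x))\ge f(x)$.

**(O2)** *If cell $i<n$ is blocked but not full at time $t$, then cell $i+1$ is high at times $t$ and $t+1$. It is also full at both times if $i+1<n$.*

For $i<n-1$, this is Lemma 3.1. For $i=n-1$, we have $p=g(x)<Q$, so $x>c$ and $q\ge0$.

STEP 1: No full cell is ever detached.

Call a detached full cell $i$ a *head* if $i=n-1$ or cell $i+1$ is not full. If a detached full cell exists, then following consecutive full cells downstream leads to a head. Let $i$ be the smallest index that is a head at some time, say $t+1$. By (O1), cell $i$ is not queued at time $t$.

Suppose that cell $i$ is not full at time $t$. It is not blocked, because (O2) would contradict its being a head at time $t+1$. Equality in (3.1), together with $d_i^+=Q$, forces $d_{i-1}(t)=Q$. Then $i\ge2$ and cell $i-1$ is a head at time $t$, contrary to the choice of $i$.

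So cell $i$ is full and detached at time $t$. If $i<n-1$, cell $i+1$ is not full at time $t$, since it would remain full by (3.1). Thus cell $i$ is a head at time $t$ and, by induction, at all earlier times.

If $i<n-1$, then (3.1) and (2.3), applied to $Q-d_{i+1}$, show that cell $i+1$ is full at these times, a contradiction. If $i=n-1$, then $x\le c$ and $q\ge Q-f(c)>0$ at all these times, which contradicts the boundedness of $x$.

STEP 2: The excess flow of detached cells.

Let $h_0=[d_0-L]_+$. For $1\le i<n$, let $h_i=d_i-L$ if cell $i$ is detached and $h_i=0$ otherwise. We claim that

$$h_i^+\le\theta_ih_{i-1}+(1-\theta_i)h_i.\tag{3.2}$$

We may assume that cell $i$ is detached at time $t+1$. At time $t$ it is then not queued, by (O1), and hence not full, by Step 1. If it were blocked, (O2) and Step 1 would make cell $i+1$ queued at time $t$. By (O1) and (O2), cell $i+1$ would also be queued at time $t+1$, so cell $i$ could not be detached. Thus (3.1) holds with equality. Since cell $i$ is not queued at time $t$, we have $d_i-L\le h_i$ and $d_{i-1}-L\le h_{i-1}$ at that time. This proves (3.2).

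STEP 3: Conclusion.

By (3.2) and (2.3), $h_{n-1}\le A[u+v^*-L]_+$. If $x\le c$, no cell is queued, so no cell is full and $p\le d_{n-1}\le L+h_{n-1}$. This proves (b).

In case (c), no cell is ever full, and by (O2) none is blocked. Thus (3.1) holds with equality and $p=d_{n-1}=v^*+Au$.

In case (d), $h_0\equiv0$. Hence $d_0\le L$, all the $h_i$ vanish, and no cell is ever detached. This gives the implication. ◁

We can now state the main result.

**Theorem 3.3:** *Suppose that (H1), (H2), (H3) and (1.8) hold. Then there exist constants $K,\gamma>0$ and $\omega\in(0,1)$ such that, for every $\xi(0)\in S$, every sequence $\alpha$ and every input $\{v(s)\in\Re_+\}_{s=0}^\infty$, the solution of (1.1), (1.2), (1.5) satisfies*

$$|\xi(t)-\xi^*|\le K\omega^t|\xi(0)-\xi^*|+\gamma\max_{0\le s<t}|v(s)-v^*|,\quad\text{for all }t\ge1.\tag{3.3}$$

**Proof:** Take $v\equiv v^*$ until the last step. Let $U$ be a relatively open neighborhood of $\xi^*$ on which the estimate of Proposition 2.1 holds. Let $\Omega$ be the set of all solutions $(\xi(t),\alpha(t))$ that are defined for all integers $t$ and never enter $U$. It is shift-invariant and compact in the topology of pointwise convergence. We show that it is empty.

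Otherwise, by Birkhoff's standard argument, $\Omega$ contains a minimal non-empty closed shift-invariant set $\Omega_0$. By minimality, every solution in $\Omega_0$ is a limit point of its own forward shifts. In particular, it is recurrent: each value $x(t)$ is a limit point of $x(s)$ as $s\to+\infty$. Below, we apply the previous results to the restrictions of these solutions to arbitrary left half-lines.

STEP 1: On $\Omega_0$ we have $g(x)\ge f(x)$.

The function $\Phi(y)=y-f(y)+g(\max(y,c))$ is non-decreasing by (H1). By (H2), $p\le g(c)$, so $x^+\le\Phi(x)$. Suppose that $g(x(t))<f(x(t))$. Then $x(t)>c$ and $y:=\Phi(x(t))<x(t)$, so $\Phi(y)\le y$. It follows that $x(s)\le y$ for all $s>t$, which contradicts recurrence.

STEP 2: On $\Omega_0$ we have $x>c$.

By Lemma 3.2(a),(b), Fact IV applies with $X=c$. If $x\le c$ at some time, then $x\le c$ at all later times and, by recurrence, at all times. Lemma 3.2(c) and Fact V give $x\equiv x^*$ and $u\equiv u^*$. As shown in the proof of Lemma 3.2(c), inequality (3.1) then holds with equality. So $d_i\equiv u^*+v^*$ and $\xi\equiv\xi^*\in U$, a contradiction.

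STEP 3: A permanent jam is impossible.

By compactness, $x$ attains a minimum $Y>c$ on $\Omega_0$. Let $L=f(Y)$, so that $f(x)\le L<Q$ on $\Omega_0$. Step 1 and (1.8) give $L>b_{\min}+v^*$. Apply Fact III with $X=c$. Here $m\equiv0$ and $r\ge k_2(Y-x^*)>0$, so there exists $\delta>0$ with

$$u+v^*\le L-\delta\quad\text{at all times.}\tag{3.4}$$

Take a solution in $\Omega_0$ with $x(t+1)=Y$. Since $x(t+2)\ge Y$, we have $d_{n-1}(t+1)\ge L$. For $n=1$, this already contradicts (3.4).

Let $n\ge2$ and suppose that $x(t)>Y$. Then $p(t)<f(x(t))\le\min(L,g(x(t)))$. So cell $n-1$ is neither full nor blocked at time $t$, and $d_{n-1}(t)<L$. Equality in (3.1) gives $d_{n-2}(t)\ge L$. This contradicts Lemma 3.2(d) at the level $\max(L-\delta,d_{n-1}(t))$.

Hence $x(t)=Y$ and, by induction, $x=Y$ at all earlier times. By (2.4), $u=b_{\min}$ at these times. The total storage $\sum_ix_i$ then falls by at least $L-b_{\min}-v^*>0$ in each of infinitely many consecutive steps, which is impossible. Thus $\Omega$ is empty.

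STEP 4: Estimate (3.3).

There exists $J$ such that every solution enters $U$ within $J$ steps. Otherwise, centering longer and longer solution segments outside $U$ at time 0 and passing to a limit would give an element of $\Omega$.

The closed-loop map is Lipschitz in $(\xi,v)$, uniformly in $\alpha$. Together with Proposition 2.1, this proves (3.3) for $v\equiv v^*$. In particular, there exists $J_1$ such that, for $v\equiv v^*$, the distance to $\xi^*$ is at least halved in $J_1$ steps.

Over at most $J_1$ steps, an arbitrary input $v$ changes the solution by at most $C\max_s|v(s)-v^*|$, for a constant $C$. Hence

$$|\xi(t+J_1)-\xi^*|\le\tfrac12|\xi(t)-\xi^*|+C\max_{t\le s<t+J_1}|v(s)-v^*|.$$

Iterating this inequality, and using the Lipschitz bound at intermediate times, gives (3.3). ◁

**Remark 3.4:** The gains are independent of $f$, but the constants in (3.3) are not. This is unavoidable, since a jam may take arbitrarily long to clear when (1.8) holds with a small margin. Step 4 applies equally to any other perturbation that enters in a Lipschitz way and keeps $S$ invariant, such as an error in the measurement of $x$.

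We turn to necessary conditions. The first concerns all controllers.

**Theorem 3.5:** *Suppose that (H1) and (H2) hold and (1.8) fails. Then there exists $y>c$ such that the solution of (1.1), (1.2) with $v\equiv v^*$ and $x_i(0)=a_i$, $i=1,\dots,n$, satisfies $x(t)\ge y$ for all $t\ge0$. This holds for every control sequence in $[b_{\min},b_{\max}]$ and every sequence $\alpha$.*

**Proof:** Let (1.8) fail at $y$. Since $f\ge u^*+v^*$ on $[x^*,c]$, we have $y>c$. By (3.1) and induction, $d_i(t)\ge b_{\min}+v^*$ for all $0\le i<n$ and $t\ge0$. Hence $x^+\ge\Psi(x)$, where $\Psi(z)=z-f(z)+\min(b_{\min}+v^*,g(z))$. This function is non-decreasing on $[c,a]$ and satisfies $\Psi(y)\ge y$. So $x\ge y$ implies $x^+\ge y$. ◁

The second concerns the damping condition in (H3). For $\tau=\mu=0$, the polynomial (2.15) has non-real roots exactly when $4k_2>\sigma^2$, and their squared modulus is then $1-k_1$. If also $k_1>0$, this is the locally stable case (I) of [9].

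**Theorem 3.6:** *Suppose that $k_1>0$ and $4k_2>\sigma^2$. Then there exists a system with $n=1$, $\tau=0$ and $g(y)=a-y$, satisfying (H1), (H2) and (1.8), with the following properties for $v\equiv v^*$. The equilibrium point is locally exponentially stable, but along some solution the outflow falls a fixed amount below its equilibrium value infinitely often.*

**Proof:** Since $\sigma^2\ge4k_1k_2$, we have $k_1<1$. Take $a=10$, $x^*=3$, $u^*=1$, $v^*=b_{\min}=0$ and $b_{\max}=2$. For $0<4\varepsilon<\delta<1$, let

$$f(y)=\min(y,1)-\psi(y-3),\qquad\psi(e)=\delta\min\big(1,[e/\varepsilon-1]_+\big).$$

Then (H1), (H2) and (1.8) hold with $c=3+\varepsilon$ and $Q=3$. Local exponential stability follows from (2.15).

Put $e=x-3$ and $\zeta=u-1+k_1e$. As long as $|e|<1$ and $|u-1|<1$, the closed-loop system is

$$e^+=(1-k_1)e+\psi(e)+\zeta,\qquad\zeta^+=\zeta-k_2e^+.\tag{3.5}$$

Start from $e(0)=\delta$ and $u(0)=1$. System (3.5) is a stable linear system driven by the input $\psi\in[0,\delta]$. We can therefore fix $\delta$, independently of $\varepsilon$, so that $|e|<1$ and $|u-1|<1$ for all time.

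We show that, for small $\varepsilon$, we have $e(t)>2\varepsilon$, and hence $f(x(t))=1-\delta$, infinitely often. Suppose that $t_0$ is the last time with $e>2\varepsilon$. By (3.5), $\zeta(t_0)\le2\varepsilon-\delta\le-\delta/2$. While $e>\varepsilon$, the bounded sequence $\zeta$ decreases by at least $k_2\varepsilon$ per step. So there is a first time $t_1>t_0$ with $e(t_1)\le\varepsilon$, and

$$\zeta(t_1)+k_2e(t_1)=\zeta(t_1-1)\le-\delta/2.\tag{3.6}$$

Let $\bar e$ be the first component of the solution of (3.5) with $\psi$ replaced by 0, starting from $(e(t_1),\zeta(t_1))$ at time $t_1$. Then

$$\bar e(t_1+j)=R(1-k_1)^{j/2}\cos(j\vartheta+\vartheta_0),$$

where $\vartheta\in(0,\pi)$ depends only on the gains. By (3.6), $R$ has a positive lower bound independent of $\varepsilon$. Hence, with $J=\lceil2\pi/\vartheta\rceil$, there exists $\nu>0$, independent of $\varepsilon$, such that

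$$\max_{0\le j\le J}\bar e(t_1+j)\ge\nu,\qquad\max(|\bar e(t-1)|,|\bar e(t)|)\ge\nu\quad\text{for }t_1<t\le t_1+J.$$

Let $2\varepsilon<\nu$, and let $t_2\in(t_1,t_1+J]$ be the first time with $\bar e>\varepsilon$. Then $e=\bar e$ on $[t_1,t_2]$. By the choice of $t_0$, we have $\varepsilon<e(t_2)\le2\varepsilon$, so $e(t_2-1)\le-\nu$. Taking differences in (3.5), we obtain

$$e(t_2+1)=e(t_2)+(1-k_1)\big(e(t_2)-e(t_2-1)\big)-k_2e(t_2)+\psi(e(t_2))\ge(1-k_1)\nu-2k_2\varepsilon.$$

For small $\varepsilon$ this exceeds $2\varepsilon$, a contradiction. ◁

**Corollary 3.7:** *Let $T\ge1$ and $0<\sigma\le1/(4T)$. Consider the class of all systems (1.1), (1.2) that satisfy (H1), (H2), (1.8) and $\tau+\sum_{i<n}1/s_i\le T$. The regulator (1.5) yields an estimate of the form (3.3) for every system in this class if and only if $0<4k_2\le\sigma^2$.*

**Proof:** Sufficiency follows from (1.7) and Theorem 3.3. For necessity, note that the class contains the reservoirs constructed in the proof of Theorem 3.6. Proposition 2.2, applied to one of them, excludes $k_2\le0$. If $4k_2>\sigma^2$ and $k_1\le0$, the roots of (2.15) have modulus at least 1. If $4k_2>\sigma^2$ and $k_1>0$, Theorem 3.6 applies. ◁

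## 4. Illustrative Examples

The first example adds a delay to a single reservoir. The second has a distant bottleneck.

**Example 4.1:** Consider the reservoir of Example 4.1 in [9]: $n=1$, $f(y)=y\exp(-y/10)$, $a=16.8$, $g(y)=a-y$, $x^*=c=10$, $u^*=1$, $v^*=10\exp(-1)-1$, $b_{\min}=0$ and $b_{\max}=3.1$. Assumptions (H1) and (H2) hold with $Q=6$. Condition (1.8) holds because $f>3.13>v^*$ on $[10,16.8]$. By Theorem 3.3, this reservoir can be globally stabilized at its maximum outflow for every delay bound $\tau$.

For $\tau=5$, the gains $k_1=0.9$, $k_2=1.08$, used in [9] for the delay-free case, do not give local exponential stability, by Proposition 2.2. The gains $k_1=0.065$, $k_2=0.001$ satisfy (H3), since $0.066<5^5/6^6$. They yield (3.3) for every delay that varies between 0 and 5 steps. Notice that $f'(16.8)\approx-0.127$, so the proportional gain does not dominate the slope of the congested branch. ◁

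**Example 4.2:** Let $n=5$, $\tau=2$, $a_i=170$ and $g_i(y)=\min(25,(170-y)/4)$ for all $i$. For $i\le4$, let $f_i(y)=\min(y/2,25)$. At the bottleneck, let $f(y)=y/2$ on $[0,40]$ and $f(y)=17$ on $[41,170]$, with any non-increasing Lipschitz interpolation in between. This is a capacity drop of 15%. Take $x^*=39$, $b_{\min}=1$, $b_{\max}=7$ and $v^*\in(12.5,17)$.

Assumptions (H1) and (H2) hold with $c=40$, $Q=24$, $c_i=48$ and $s_i=1/2$, so we may take $T=10$. Condition (1.8) is equivalent to $v^*<16$. In that range, the gains $k_1=159/6400$, $k_2=1/6400$ clear every initial jam and bring the bottleneck to its set-point, using measurements of the last cell only. For $v^*\ge16$, no control clears a full jam, by Theorem 3.5. ◁

## 5. Concluding Remarks

For a single bottleneck satisfying (H1) and (H2), a PI-regulator tuned by (1.7) achieves global exponential ISS whenever any controller can clear a full jam (Theorems 3.3 and 3.5). The tuning requires only a bound on the propagation time. Its damping condition is necessary for the class as a whole (Corollary 3.7), and its gain bound has the right order (Proposition 2.2).

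The results have limitations. The constant in the gain bound is not claimed to be optimal, and the constants in (3.3) are obtained by compactness. The outflow function is unknown but fixed, whereas Theorem 3.2 of [9] allows it to vary in time within a sector, so that theorem is not contained in ours. Global stability for set-points on the congested branch, or at a corner where the outflow starts to fall with non-zero slope, is not treated here. The same is true of networks in which several regulated bottlenecks interact through spillback.
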